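# Spatial Interference Detection under Arbitrarily Correlated Probit Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating the units that interfere with a given unit is a sparse regression problem, and existing guarantees for it need treatments that are weakly correlated over space. Treatments obtained by thresholding a spatial field violate this requirement on fine grids. We study the sparse linear interference model with multivariate probit treatments whose latent correlation matrix is unknown and arbitrary. Under overlap conditions, we prove a transport inequality that replaces the restricted eigenvalue condition. It shows that a polynomial-time algorithm, which selects two units at a time, has prediction error of order $s^3/n$ up to logarithms, for $s$ sources, $n$ replicates and coefficients of bounded norm. For balanced treatments the order is $s/n$, which is minimax optimal up to logarithms. In the balanced case, when the coefficient norm is at most the noise level $\sigma$, separated sources with effects at least $\delta$ are located consistently, in a Jaccard sense, at resolution $\sigma^2/(n\delta^2)$ up to logarithms. Distance is measured by how often two treatments disagree. A lower bound shows that this order of resolution cannot be improved.

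*Keywords:* interference detection, spatial probit model, sparse regression, transport inequality.

## 1 Introduction

When the treatment of one unit affects the outcome of another, a causal analysis needs to know which units are linked. Zhang, Yang and Yao (2024) proposed to learn the links from $n$ replicates of a system of $p$ units, by a sparse regression of each outcome on all treatments. Their theory needs a restricted eigenvalue (RE) condition and small correlations between treatments. In their application, however, a grid cell is treated when its wind speed exceeds a threshold. Such treatments become nearly collinear as the grid is refined, so the guarantees weaken exactly when one asks for a more precise location. How precisely can a source of interference be located in this setting, and can it be done without searching over all subsets?

Work on correlated regressors offers three kinds of answers. The first is the lasso, which attains the fast prediction rate $n^{-1}$ under an RE condition (Bickel et al., 2009), but in general only the slow rate $n^{-1/2}$ (Dalalyan et al., 2017). For worst-case designs, there are also conditional hardness results for efficient sparse estimators (Zhang et al., 2014). The second uses special structure: clusters of regressors (Bühlmann et al., 2013), low treewidth or few outlying eigenvalues (Kelner et al., 2021, 2023), or a random support (Chandrasekaran et al., 2025). The third is the theory of points of impact, where rough functional regressors on an interval allow very accurate localization (McKeague and Sen, 2010; Kneip et al., 2016). None of these covers worst-case sources under a general thresholded field.

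In this paper, we show that thresholding itself provides the needed structure. We take the treatments from a multivariate probit model, the standard model for binary spatial data (Heagerty and Lele, 1998), and place no condition on its correlation matrix. Each treatment jumps across a hyperplane in the latent Gaussian space, and jumps across well-separated hyperplanes cannot cancel. Approximate linear dependence among the treatments is therefore governed by pairs of similar treatments.

There are four main results.

1. Under overlap conditions, every probit design satisfies a transport inequality (Theorem 1). Kelner et al. (2023, Question 2.2) asked for natural ill-conditioned families that admit a small dictionary of useful features. Up to a ridge term, pairwise sums and differences form such a dictionary for probit designs.
2. Greedy selection of pairs attains the fast rate in polynomial time (Theorem 2). For coefficients of bounded norm, the error is of order $s^3/n$ in general and $s/n$ for balanced treatments or smooth propensities, up to logarithms. The errors may be arbitrarily dependent across units.
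3. For sources that are separated and strong enough, we bound the Jaccard index at a chosen resolution (Theorem 3). The fineness of the grid enters only through $\log p$.
4. For balanced treatments, the prediction rate is minimax optimal up to logarithms. So is the resolution, when the coefficient norm is at most the noise level (Theorem 4).

The proofs adapt several known ideas: tree estimates of transport cost (Charikar, 2002; Indyk and Thaper, 2003), kernels of random partitions (Rahimi and Recht, 2007), finite-range decomposition of a covariance (Brydges et al., 2004), an uncertainty principle (Donoho and Stark, 1989), and the analysis of fully corrective greedy selection (Shalev-Shwartz et al., 2010). Vayer and Gribonval (2023) compare Wasserstein and kernel norms for other classes of measures. To our knowledge, the inequality for probit designs and its consequences are new.

Section 2 sets up the model and Section 3 gives the procedures. Section 4 states the theorems, Section 5 discusses examples and Section 6 concludes. All proofs are in the Supplementary Material.

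## 2 Sparse Treatment Effect Model with Probit Treatments

### 2.1 Outcome model and interference effect

There are $p\ge2$ units and $n\ge2$ replicates. In replicate $i$, let $X_i$ collect all state variables and let $M_i\in\{-1,1\}^p$ collect all treatments. Following Zhang et al. (2024), we assume consistency, unconfoundedness and sparse linear interference. The outcome of any given unit then satisfies
$$Y_i=Z_i^\top\beta+M_i^\top\theta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $Z_i\in\mathbb R^q$ is a function of $X_i$ and may be empty. The quantities $Y,Z,\beta,\theta,\varepsilon$ depend on the unit, and we suppress this in the notation.

The coordinate of $\theta$ at the unit itself is the direct effect, and the other coordinates are interference effects. We call the support $J$ of $\theta$ the set of *sources*. Thus the unit is one of its own sources when its direct effect is nonzero.

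### 2.2 The treatment model

**Assumption 1.** The pairs $(X_i,M_i)$ are independent copies of $(X,M)$, where
$$M_j=\operatorname{sign}\{\mu_j(X)+G_j\},\qquad G\sim N(0,\Sigma)\text{ independent of }X .$$
Here $\Sigma$ is any correlation matrix, possibly singular.

Neither $\Sigma$ nor $\mu$ is known. We call the design *balanced* if $\mu=0$.

To allow negative correlation, let $\mathcal V=\{\pm e_1,\dots,\pm e_p\}$ be the signed coordinate vectors, and define the pseudometrics
$$d(a,b)=\mathbb P(a^\top M\ne b^\top M)\quad(a,b\in\mathcal V),\qquad D(j,k)=\min\{d(e_j,e_k),\,d(e_j,-e_k)\}.$$
Write $\hat d$ and $\hat D$ for their sample versions. For $\lambda\ge0$ put
$$\mathcal F_\lambda=\big\{f\in\mathbb R^p:\ \{f^\top(a-b)\}^2\le d(a,b)+\lambda\ \text{ for all }a,b\in\mathcal V\big\}.$$
We measure errors in the prediction and transport seminorms
$$\|v\|^2=\mathbb E\operatorname{Var}(v^\top M\mid X),\qquad \|v\|_W=\sup_{f\in\mathcal F_0}f^\top v .$$
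Moving an effect $\delta$ from unit $j$ to unit $k$ costs $\delta\sqrt{d(e_j,e_k)}$ in $\|\cdot\|_W$. When all distances between distinct units are bounded away from zero, $\|\cdot\|_W$ is equivalent to the $\ell_1$ norm.

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell_1$ norm, $\|v\|_\lambda^2=\|v\|^2+\lambda|v|^2$, and $\ell=\log(np)$.

## 3 Estimation and Detection Procedures

### 3.1 Estimation procedure

Let $\tilde Y$ and $\tilde M$ be the outcome vector and the $n\times p$ treatment matrix after projecting out the covariates $Z_i$. For a number of steps $K$, set $\lambda=K\ell^3/n$ and
$$\mathcal L(t)=n^{-1}|\tilde Y-\tilde Mt|^2+\lambda|t|^2 .$$

**Algorithm 1 (Pairwise forward selection).** Start with $A=\emptyset$ and $t=0$. Repeat the following steps $K$ times, and output $\hat\theta=t$.

1. Compute $f=n^{-1}\tilde M^\top(\tilde Y-\tilde Mt)-\lambda t$.
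2. Find $a,b\in\mathcal V$ maximizing $\{f^\top(a-b)\}^2/\{\hat d(a,b)+\lambda\}$, and add their units to $A$.
3. Replace $t$ by the minimizer of $\mathcal L$ among vectors supported on $A$.

Restricting step 2 to $b=-a$ would give ordinary matching pursuit. The other pairs test contrasts between similar treatments, each at its own scale. An iteration costs $O(p^2+np)$ operations and one ridge regression on at most $2K$ variables.

### 3.2 Detection of interference

Choose a resolution $r\le1/8$ and an effect size $\delta$. Put $\tau(x)=\min\{1,(2-x/r)_+\}$ and define $f^{(j)}\in\mathbb R^p$ by
$$f^{(j)}_k=\tau\{\hat d(e_j,e_k)\}-\tau\{\hat d(e_j,-e_k)\}.$$
Then $f^{(j)\top}\hat\theta$ is the estimated effect in the vicinity of unit $j$. Call $j$ a *candidate* if $|f^{(j)\top}\hat\theta|\ge\delta/2$. The detected set $\hat J$ is any maximal set of candidates whose pairwise distances $\hat D$ exceed $4r$.

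## 4 Theoretical Analysis

Fix $H\ge1$. The constants $C$ and $C_0$ depend only on $H$, and $C$ may change from line to line.

### 4.1 Transport inequality

**Assumption 2.** One of the following holds almost surely.

(a) $|\mu_j(X)|\le H$ for all $j$, and $\mathbb P(a^\top M\ne b^\top M\mid X)\ge d(a,b)/H$ for all $a,b\in\mathcal V$.

(b) $\mu(X)=\Sigma^{1/2}h(X)$ with $|h(X)|\le H$.

The first part of (a) is the usual overlap condition. The second is overlap for pairs, and it is automatic when $\mu$ does not depend on $X$. Condition (b) bounds $\mu(X)$ in the reproducing kernel Hilbert space of the latent field, and it holds for every balanced design. Define
$$\kappa(s)=s^3\ell^4\ \text{ under (a)},\qquad \kappa(s)=s\ell^2\ \text{ under (b)}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $1/n\le\lambda\le1/2$. Let $U$ be any set of units, and let $f\in\mathcal F_\lambda$ have at most $s$ nonzero coordinates in $U$. Then every $v$ supported on $U$ satisfies*
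$$(f^\top v)^2\le C\kappa(s)\,\|v\|_\lambda^2 .$$

In particular, $\|v\|_W^2\le C\kappa(s)\|v\|^2_\lambda$ for every $s$-sparse $v$. This is the analogue of the RE inequality $|v|_1^2\le Cs\|v\|^2$, with a constant that does not involve $\Sigma$. It matters for the algorithm that the bound depends on $s$ and not on $|U|$: the units already selected add no cost.

### 4.2 Estimation error bound

**Assumption 3.** For each unit, $|J|\le s$, $\mathbb E Z_iZ_i^\top=I_q$ and $|Z_i|\le H$. Given all states and treatments, the errors $\varepsilon_1,\dots,\varepsilon_n$ of each unit are independent and satisfy $\mathbb Ee^{x\varepsilon_i}\le e^{\sigma^2x^2/2}$ for all real $x$.

The condition on $\mathbb EZ_iZ_i^\top$ is a normalization. Put
$$\bar\sigma^2=\sigma^2+\ell^2|\theta|^2,\qquad \eta=\bar\sigma\sqrt{\kappa(K)K\ell/n}.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $K\ge C_0\kappa(s)\ell$ and $\lambda=K\ell^3/n\le1/2$. With probability at least $1-C/n$, the following hold for all units simultaneously.*

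*(i) For every response vector in $\mathbb R^n$, the output of Algorithm 1 satisfies*
$$\mathcal L(\hat\theta)\le\min_{t:\ s\text{-sparse}}\mathcal L(t)+\mathcal L(0)/n .$$

*(ii) For the responses generated by (1),*
$$\|\hat\theta-\theta\|^2\le CK\ell\,\bar\sigma^2/n,\qquad \|\hat\theta-\theta\|_W\le C\eta .$$

Part (i) says that, with at most $2K$ variables, the algorithm fits as well as ridge-penalized best subset selection. It does not use the outcome model. With $K\asymp\kappa(s)\ell$, part (ii) gives the following orders.

| Condition | Sample size needed | $\lVert\hat\theta-\theta\rVert^2$ | $\lVert\hat\theta-\theta\rVert_W$ |
|---|---|---|---|
| (a) | $s^3\ell^8$ | $s^3\ell^6\bar\sigma^2/n$ | $s^6\ell^{25/2}\bar\sigma/\sqrt n$ |
| (b) | $s\ell^6$ | $s\ell^4\bar\sigma^2/n$ | $s\ell^{9/2}\bar\sigma/\sqrt n$ |

The transport error also controls the total effect $2\mathbf 1^\top\theta$ of treating all units. If $\mathbb P(M_j=M_k)\ge c_0$ for all pairs, then $\sqrt{c_0}\,\mathbf 1/2\in\mathcal F_0$. The plug-in estimate of the total effect therefore has error at most $C\eta/\sqrt{c_0}$.

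### 4.3 Detection accuracy

For a tolerance $t$, let $m$ be the size of the largest one-to-one matching between $\hat J$ and $J$ that uses only pairs with $D\le t$. The number of unmatched points and the Jaccard index are
$$N_t=|\hat J|+|J|-2m,\qquad \mathcal J_t=m/(m+N_t).$$
If $t$ is smaller than every distance between distinct units, $\mathcal J_t$ is the ordinary Jaccard index.

**Assumption 4.** The set $J$ is nonempty, $|\theta_j|\ge\delta$ for $j\in J$, and $D(j,k)>17r$ for distinct $j,k\in J$.

**Theorem 3.** *Suppose that the conditions of Theorem 2 hold and $\lambda\le r\le1/8$. With probability at least $1-C/n$, every unit satisfying Assumption 4 has*
$$N_{5r}\le\frac{C\eta}{\delta\sqrt r},\qquad \mathcal J_{5r}\ge1-\frac{C\eta}{|J|\,\delta\sqrt r}.$$

Only the true sources need to be separated. If $C\eta<\delta\sqrt r$, every source is found and there is no false detection. Under (b), with $|J|=s$, $|\theta|\le\sigma$ and $K\asymp s\ell^3$, the Jaccard index tends to one as soon as
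$$r\gg \ell^{11}\,\frac{\sigma^2}{n\delta^2}. \tag{2}$$

### 4.4 Lower bounds

**Theorem 4.** *Suppose that there are no covariates, the errors are independent $N(0,\sigma^2)$, and the coefficients of all other units are fixed.*

*(i) Take any treatment distribution containing $2s$ units $j_1,k_1,\dots,j_s,k_s$ with pairwise distances $D\ge r$ and with $d(e_{j_m},e_{k_m})\le4r$ for all $m$. Let $\delta\le\sigma/(4\sqrt{nr})$, and consider the $2^s$ vectors that put the effect $\delta$ on one unit of each pair. For any detection rule and any $t<r/2$, one of these vectors gives $N_t\ge s/8$ with probability at least $1/7$. For any estimator, one of them gives $\|\hat\theta-\theta\|_W\ge s\delta\sqrt r/16$ with probability at least $1/7$.*

*(ii) Let $p\ge2s$ and $b^2\ge s\sigma^2/n$. For any estimator, there are a balanced probit design and an $s$-sparse $\theta$ with $|\theta|\le b$ such that $\|\hat\theta-\theta\|^2\ge s(\sigma^2+b^2)/(256n)$ with probability at least $1/7$.*

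The vectors in (i) satisfy Assumption 4 at resolution $r/18$, and the corresponding tolerance $5r/18$ is below $r/2$. They also satisfy $|\theta|\le\sigma$ when $r\ge s/(16n)$. Thus (2) is sharp up to logarithms for every design satisfying (b) that contains such pairs. The largest allowed $\delta$ gives a transport error of order $s\sigma/\sqrt n$.

Part (ii) shows that the prediction bound under (b) is minimax up to logarithms, including its dependence on $|\theta|$.

## 5 Examples

**A smooth field on a fine grid.** Place the units at points $x_j$ in the plane, with $\mu=0$ and $\Sigma_{jk}=\exp\{-|x_j-x_k|^2/(2\xi^2)\}$. Then $D(j,k)=\arccos(\Sigma_{jk})/\pi$, which is about $|x_j-x_k|/(\pi\xi)$ at short range. Since $\|e_j-e_k\|^2=4D(j,k)$, the RE constant tends to zero with the grid spacing. Nevertheless, (2) gives the geographic resolution $\xi\sigma^2/(n\delta^2)$ up to logarithms. With location-dependent thresholds and treatment probabilities bounded away from zero and one, condition (a) applies and only factors polynomial in $s$ and $\ell$ are lost.

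**Failure of the lasso.** In the same design, take no covariates and $\theta=\sigma(e_j-e_k)$, where $D(j,k)\asymp n^{-2/3}$ and $p$ grows polynomially in $n$. Consider the lasso with penalty $A\sigma\sqrt{\log p/n}$ and $A>2\sqrt2$, the level used by Zhang et al. (2024). The signal contributes at most $2\sigma\hat d(e_j,e_k)=o_P(\sigma n^{-1/2})$ to each coordinate of $\tilde M^\top\tilde Y/n$. The noise contributes at most $\{\sqrt2+o_P(1)\}\sigma\sqrt{\log p/n}$. The optimality conditions then make the lasso estimate exactly zero with probability tending to one. By Theorem 3 with $r=D(j,k)/18$, the proposed method finds both sources with probability tending to one.

**The role of the assumptions.** Let $M_1,M_2$ be independent fair signs and let $(M_3,M_4)$ be a random permutation of them. All distances are at least $1/4$, yet $M_1+M_2=M_3+M_4$. Theorem 1 therefore fails for general binary treatments. Using this random vector as $\mu(X)$, with $\Sigma=\mathbf 1\mathbf 1^\top$, shows that the second part of (a) cannot simply be dropped.

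## 6 Concluding Remarks

For probit treatments with overlap, the accuracy of interference detection is governed by the pairwise disagreement probabilities, and no condition on the latent correlation matrix is needed.

Several questions remain open. First, the dependence on $s$ is shown to be optimal only under (b), and the logarithmic factors have not been optimized. Second, the procedure needs an upper bound on $s$ and the inputs $\delta$ and $r$, and its numerical performance has not been studied. Finally, the outcome model is linear, and Assumption 4 applies to a nonzero direct effect as well as to the interference effects.

## Supplementary Material

### S.1 Preliminaries for Theorem 1

Write $G=\Sigma^{1/2}g$ with $g$ standard normal, and let $\Phi$ be the normal distribution function. For $a\in\mathcal V$ put $u_a=\Sigma^{1/2}a$, $\mu_a=a^\top\mu(X)$ and $M_a=a^\top M$. Then $|u_a|=1$ and $M_a=\operatorname{sign}(\mu_a+u_a^\top g)$. The subscript $j$ stands for $e_j$.

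For standard normal $\zeta,\zeta'$ with correlation $\varrho$, the identity of Plackett (1954) gives
$$\frac{\partial}{\partial\varrho}\,\mathbb E\{\operatorname{sign}(\mu+\zeta)\operatorname{sign}(\mu'+\zeta')\}=\frac{2}{\pi\sqrt{1-\varrho^2}}\exp\Big\{-\frac{(\mu-\mu')^2}{4(1-\varrho)}-\frac{(\mu+\mu')^2}{4(1+\varrho)}\Big\}. \tag{S1}$$
With equal thresholds, the disagreement probability is thus at most $\arccos(\varrho)/\pi$. Moving one threshold then gives
$$\mathbb P(M_a\ne M_b\mid X)\le|u_a-u_b|+|\mu_a-\mu_b|. \tag{S2}$$

Fix $U,f,v$ as in the theorem. Let $V=\{\pm e_j:j\in U\}$, $F(a)=f^\top a$, $\nu(a)=v^\top a$ and $\nu(Q)=\sum_{a\in Q}\nu(a)$. Then $\nu(V)=0$, and $F$ is nonzero at no more than $2s$ points. Order $V$ with the zeros of $F$ first, and let $c(Q)$ be the first point of $Q$.

Consider nested partitions $\mathcal P_{-1}=\{V\},\mathcal P_0,\dots,\mathcal P_L$ of $V$, the last consisting of singletons. For $Q\in\mathcal P_m$ with parent $Q^+\in\mathcal P_{m-1}$, set $\Delta_Q=F(c(Q))-F(c(Q^+))$. Telescoping gives
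$$2f^\top v=\sum_{a\in V}F(a)\nu(a)=\sum_{m=0}^L\sum_{Q\in\mathcal P_m}\Delta_Q\,\nu(Q). \tag{S3}$$
If $\Delta_Q\ne0$, then $Q$ contains no zero of $F$, and $c(Q)\ne c(Q^+)$. A point that is first in its cell stays first at all later levels. Hence (S3) has at most $2s$ nonzero terms.

### S.2 Proof of Theorem 1 under (b)

By (S2), $d(a,b)\le(1+H)|u_a-u_b|$. Define the energy
$$\mathcal E=-\sum_{a,b\in V}\nu(a)\nu(b)|u_a-u_b|=2\sqrt2\sum_{j,k}v_jv_k\big(\sqrt{1+\Sigma_{jk}}-\sqrt{1-\Sigma_{jk}}\big).$$

*Step 1: $\mathcal E\le C\|v\|^2$.* The sequence $b_m=\binom{2m}m4^{-m}$ is decreasing, and
$$\arcsin\rho-(\sqrt{1+\rho}-\sqrt{1-\rho})=\sum_{m\ge0}\frac{b_m-b_{2m}}{2m+1}\rho^{2m+1}.$$
Entrywise powers of $\Sigma$ are positive semidefinite. With $\Psi(y)=\sum_jv_j\operatorname{sign}(u_j^\top y)$, it follows that
$$\mathcal E\le2\sqrt2\sum_{j,k}v_jv_k\arcsin\Sigma_{jk}=\sqrt2\,\pi\,\mathbb E\Psi(g)^2.$$

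Given $X$, we have $v^\top M=\Psi(g+h)$. Since $\Psi$ is odd,
$$\mathbb E\Psi(g+h)^2=e^{-|h|^2/2}\,\mathbb E\{\Psi(g)^2\cosh(h^\top g)\}\ge e^{-H^2/2}\,\mathbb E\Psi(g)^2.$$
Let $\bar\Psi=\mathbb E\Psi(g+h)$, and let $w$ be the minimum of the $N(h,I)$ and $N(-h,I)$ densities. The function $w$ is even and has integral $2\Phi(-|h|)$, so
$$\operatorname{Var}\Psi(g+h)\ge\int(\Psi-\bar\Psi)^2w\ge2\Phi(-H)\bar\Psi^2 .$$
Thus $\mathbb E\Psi(g+h)^2\le C\operatorname{Var}\Psi(g+h)$, which completes the step.

*Step 2: random partitions.* Let hyperplanes $\{u:\zeta^\top u=y\}$ arrive over time $t>0$ as a Poisson process with intensity $\sqrt{\pi/2}\,dt\,dy\,N(0,I)(d\zeta)$. The first time $T_{ab}$ at which $u_a$ and $u_b$ are separated is exponential with rate $|u_a-u_b|$. Let $\mathcal P(t)$ be the partition of $V$ cut out by time $t$. We claim that
$$\mathbb E\sum_{Q\in\mathcal P(t)}\nu(Q)^2=\sum_{a,b}\nu(a)\nu(b)e^{-t|u_a-u_b|}\le t\,\mathcal E. \tag{S4}$$
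To prove the inequality, use the identities, valid for $y\ge0$,
$$e^{-ty}=\frac t{2\sqrt\pi}\int_0^\infty e^{-xy^2}e^{-t^2/(4x)}\frac{dx}{x^{3/2}},\qquad y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-xy^2})\frac{dx}{x^{3/2}}.$$
The function $R(x)=\sum_{a,b}\nu(a)\nu(b)e^{-x|u_a-u_b|^2}$ is nonnegative, because the Gaussian kernel is positive semidefinite. As $\nu(V)=0$, we have $\mathcal E=(2\sqrt\pi)^{-1}\int R(x)x^{-3/2}dx$. Bounding $e^{-t^2/(4x)}$ by one gives (S4).

*Step 3: summation.* Let $L=\lceil\log_2(1/\lambda)\rceil$, and take $\mathcal P_m=\mathcal P(2^m)$ for $0\le m<L$. Let $W$ be the maximum of $T_{ab}|u_a-u_b|$ over pairs with $u_a\ne u_b$. It is a maximum of at most $4p^2$ standard exponential variables, so $\mathbb EW\le1+\log(4p^2)\le C\ell$.

Points in the same cell of $\mathcal P(t)$ satisfy $|u_a-u_b|\le W/t$. Also $\lambda\le2^{1-m}$ for $m\le L$. Since $f\in\mathcal F_\lambda$, every $Q\in\mathcal P_m$ therefore has $2^m\Delta_Q^2\le C(1+W)$. Apply the Cauchy–Schwarz inequality to the sum in (S3), and then to its expectation over the hyperplanes. With (S4) and $2^{-L}\le\lambda$, this gives
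$$(2f^\top v)^2\le\mathbb E\Big(\sum_{m,Q}2^m\Delta_Q^2\Big)\,\mathbb E\Big(\sum_{m,Q}2^{-m}\nu(Q)^2\Big)\le Cs\ell\,(L\mathcal E+2\lambda|v|^2).$$
Step 1 and $L\le C\ell$ finish the proof. ∎

### S.3 Proof of Theorem 1 under (a)

Let $g'$ be an independent copy of $g$, and define periodic processes
$$M_a(x)=\operatorname{sign}\{\mu_a+u_a^\top(g\cos x+g'\sin x)\},\qquad x\in\mathbb R/2\pi\mathbb Z .$$
Given $X$ they are jointly stationary, and at each $x$ they have the law of the treatments. Each has at most two jumps. Fourier coefficients and the norms $\|\cdot\|_{L^1}$, $\|\cdot\|_{L^2}$ refer to normalized measure on the circle.

Let $N=\lceil\ell\rceil$. For a scale $\gamma\in(0,1]$, set $t_0=\gamma/(70HN^{3/2})$ and
$$\chi(\omega)=\frac1{t_0}\int_0^{t_0}\sin^{2N}(\omega t/2)\,dt,\qquad B(\psi,\psi')=\mathbb E\sum_{\omega\in\mathbb Z}\chi(\omega)\hat\psi(\omega)\overline{\hat\psi'(\omega)}.$$
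On real processes, $B$ is a real positive semidefinite form. Since $\chi(0)=0$ and $\chi\le1$, Parseval's identity gives
$$B(\Psi,\Psi)\le\|v\|^2\quad\text{for }\Psi(x)=\textstyle\sum_jv_jM_j(x). \tag{S5}$$
If $|\omega|\ge\Omega:=2\pi/t_0$, complete periods of the integrand cover at least half of $[0,t_0]$. Its mean over a period is $\binom{2N}N4^{-N}\ge1/(2\sqrt N)$. Hence $\chi(\omega)\ge1/(4\sqrt N)$ for such $\omega$.

The first lemma shows that distant treatments are nearly orthogonal under $B$.

**Lemma S1.** *If $D(j,k)>\gamma$, then $|B(M_j,M_k)|\le4^{-N}$.*

*Proof.* Replacing $e_k$ by $-e_k$ if necessary, assume $\rho=u_j^\top u_k\ge0$. Put $\alpha=\mu_j-\mu_k$. By (a) and (S2), $|u_j-u_k|+|\alpha|\ge\gamma/H$.

Let $\phi(x)=\mathbb E\{M_j(0)M_k(x)\mid X\}$. This is the expectation in (S1) at correlation $\rho\cos x$. By stationarity, its Fourier coefficients are $\mathbb E\{\hat M_k(\omega)\overline{\hat M_j(\omega)}\mid X\}$, and they are absolutely summable. The operator $\nabla_t\phi(x)=\phi(x+t)-2\phi(x)+\phi(x-t)$ has multiplier $-4\sin^2(\omega t/2)$. Therefore
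$$B(M_j,M_k)=(-4)^{-N}\,\mathbb E\,\frac1{t_0}\int_0^{t_0}\nabla_t^N\phi(0)\,dt .$$
It suffices to show $|\nabla_t^N\phi(0)|\le1$ for $t\le t_0$.

First suppose $\rho<1$. Fix a real $|x|\le1$ and put $y=1-\rho\cos x\in(0,1]$, so that $\sin^2x\le2y$. On the complex disc $|z-x|\le\sqrt y/8$ we have $|\sin z|\le2\sqrt y$, and hence $|\cos z-\cos x|\le y/4$. On this disc, consequently,
$$|1-\rho\cos z|\ge\tfrac34y,\qquad\operatorname{Re}\frac1{1-\rho\cos z}\ge\frac4{5y},\qquad\operatorname{Re}(1+\rho\cos z)\ge\tfrac34 .$$
By (S1), $\phi'$ extends analytically to the disc, with $|\phi'(z)|\le2e^{-\alpha^2/(5y)}$. Cauchy's estimate with $m=2N-1$ gives
$$|\phi^{(2N)}(x)|\le2\,m!\,8^m\,y^{-m/2}e^{-\alpha^2/(5y)} .$$

If $|u_j-u_k|\ge\gamma/(2H)$, then $y\ge1-\rho\ge\gamma^2/(8H^2)$. Otherwise $|\alpha|\ge\gamma/(2H)$, and maximizing over $y$ gives $y^{-m/2}e^{-\alpha^2/(5y)}\le(\sqrt m/|\alpha|)^m$. In both cases,
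$$|\phi^{(2N)}(x)|\le2(24Hm^{3/2}/\gamma)^m\le2t_0^{-m}.$$
As $Nt_0\le1$, we obtain $|\nabla_t^N\phi(0)|\le t^{2N}\sup_{|x|\le1}|\phi^{(2N)}(x)|\le2t_0\le1$.

If $\rho=1$, then $|\alpha|\ge\gamma/H$. The second case then applies with any $\rho'\in[0,1)$ in place of $\rho$, and we let $\rho'\uparrow1$. ∎

The second lemma shows that $B$ detects the total effect of a small cluster. Put $\gamma_0=\Phi(-H)^2/(8s)$ and $\Psi_Q=\sum_{a\in Q}\nu(a)M_a$.

**Lemma S2.** *Let $\gamma\le\gamma_0$. Suppose that $Q\subset V$ has at most $2s$ points and is connected by edges of length $d\le\gamma$. Then $\gamma\,\nu(Q)^2\le CN^2|Q|^2B(\Psi_Q,\Psi_Q)$.*

*Proof.* A realization $\psi$ of $\Psi_Q$ has at most $2|Q|$ jumps. Let $k=\lceil\pi|Q|\Omega\rceil$, $\epsilon=\pi/(2k)$ and $\psi_\epsilon=\psi(\cdot+\epsilon)-\psi$. Then $\psi_\epsilon$ vanishes outside a set of normalized measure $1/(2\pi\Omega)$, so
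$$\|\psi_\epsilon\|_{L^1}^2\le\|\psi_\epsilon\|_{L^2}^2/(2\pi\Omega).$$
Each Fourier coefficient of $\psi_\epsilon$ is bounded by $\|\psi_\epsilon\|_{L^1}$, and at most $3\Omega$ frequencies have $|\omega|<\Omega$. These frequencies therefore carry less than half of $\|\psi_\epsilon\|_{L^2}^2$. It follows that $\|\psi_\epsilon\|_{L^2}^2\le8\sum_{|\omega|\ge\Omega}|\hat\psi(\omega)|^2$.

Summing $k$ translates of $\psi_\epsilon$ and using the lower bound on $\chi$, we get
$$\|\psi(\cdot+\pi/2)-\psi\|_{L^1}^2\le k^2\|\psi_\epsilon\|^2_{L^1}\le C|Q|^2\,\Omega\sqrt N\sum_\omega\chi(\omega)|\hat\psi(\omega)|^2. \tag{S6}$$

Now fix $a\in Q$. Given $X$, the variables $M_a(0)$ and $M_a(\pi/2)$ are independent, so they equal $(1,-1)$ with probability at least $\Phi(-H)^2$. By a union bound along a spanning tree, at each of these two points all $M_b$, $b\in Q$, agree except with probability $|Q|\gamma\le\Phi(-H)^2/4$. Thus $\Psi_Q(0)-\Psi_Q(\pi/2)=2\nu(Q)$ with probability at least $\Phi(-H)^2/2$. By stationarity,
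$$\mathbb E\|\psi(\cdot+\pi/2)-\psi\|_{L^1}\ge\Phi(-H)^2|\nu(Q)|.$$
Combine this with (S6), Jensen's inequality and $\Omega\sqrt N\le CN^2/\gamma$. ∎

We now prove the theorem. Let $\gamma_m=2^{-m}\gamma_0$, and let $L\le C\ell$ be the least $m\ge0$ with $\gamma_m\le\lambda$. For $0\le m<L$, let $\mathcal P_m$ consist of the connected components of the graph on $V$ with edges $d(a,b)\le\gamma_m$. We claim that
$$\Delta_Q^2\le Cs\max(\gamma_m,\lambda)\qquad(Q\in\mathcal P_m). \tag{S7}$$
For $m=0$ this holds because $\Delta_Q^2\le1+\lambda$. For $m\ge1$ and $\Delta_Q\ne0$, follow a simple path in $Q^+$ from $c(Q)$ to $c(Q^+)$, stopping early if a zero of $F$ is reached. The path has at most $2s$ edges, and $F$ equals $F(c(Q^+))$ at its end. Hence $\Delta_Q^2\le2s\gamma_{m-1}+\lambda$, proving (S7).

Fix $m<L$, and use the form $B$ at scale $\gamma_m$. Let $\mathcal Q$ be the set of cells of $\mathcal P_m$ that contain no zero of $F$. They have at most $2s$ points in total. If $Q\in\mathcal Q$, then $-Q\in\mathcal Q$ and $\Psi_{-Q}=\Psi_Q$. Also $-Q\ne Q$, because $d(a,-a)=1>2s\gamma_m$.

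Divide $U$ into one group for each pair $\pm Q$ and one group of remaining units. Units in different groups have $D>\gamma_m$. Expanding $B(\Psi,\Psi)$ over the groups, and using (S5) and Lemma S1, gives
$$\tfrac12\sum_{Q\in\mathcal Q}B(\Psi_Q,\Psi_Q)\le\|v\|^2+4^{-N}|v|_1^2\le\|v\|_\lambda^2,$$
where we used $4^{-N}p\le1/n\le\lambda$. By Lemma S2,
$$\sum_{Q\in\mathcal Q}\nu(Q)^2/|Q|^2\le CN^2\|v\|_\lambda^2/\gamma_m .$$
Since $\sum_{Q\in\mathcal Q}|Q|^2\le4s^2$, the Cauchy–Schwarz inequality and (S7) bound level $m$ of (S3) by $Cs^{3/2}N\|v\|_\lambda$. Level $L$ has at most $2s$ nonzero terms and contributes at most $Cs\sqrt\lambda\,|v|$. Summing over the levels gives $|f^\top v|\le Cs^{3/2}\ell^2\|v\|_\lambda$. ∎

### S.4 Proof of Theorem 2

Let $\Gamma=\tilde M^\top\tilde M/n+\lambda I$, and write $\mathbb P_n$ for the sample average.

**Lemma S3.** *With probability at least $1-C/n$, for all $a,b\in\mathcal V$, all units and all $3K$-sparse $v$,*
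$$\hat d(a,b)\le2d(a,b)+\lambda,\qquad d(a,b)\le2\hat d(a,b)+\lambda,\qquad\|v\|_\lambda^2\le C\,v^\top\Gamma v .$$

*Proof.* For a fixed event $E$, Chernoff's bound shows that each of
$$\mathbb P_n(E)\le2\mathbb P(E)+x/n,\qquad\mathbb P(E)\le2\mathbb P_n(E)+2x/n \tag{S8}$$
holds with probability at least $1-e^{-x}$. Taking $x=4\ell$ and a union bound gives the first two claims.

For the third, let $\xi\in[-1,1]^{p'}$ stack $M$ and the vectors $Z/H$ of all units, so that $p'\le(1+H^2)p$. We show that, with probability at least $1-C/n$, for all $w$,
$$\mathbb E(w^\top\xi)^2\le C\{\mathbb P_n(w^\top\xi)^2+\ell^3|w|_1^2/n\}. \tag{S9}$$
Bounds of this type are known (Srebro et al., 2010). We give a proof by Maurey's sampling argument.

Assume $|w|_1=1$. For a dyadic $t\in[n^{-1/2},1]$, let $m=\lceil2t^{-2}\log(2n)\rceil$. Let $\bar w$ be the average of $m$ independent signed coordinate vectors with mean $w$. For each fixed $\xi$, Hoeffding's inequality gives $|(\bar w-w)^\top\xi|\le t$ except with probability $1/n$.

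The vector $\bar w$ takes values in a set of size at most $(2p')^m$ that does not depend on $w$. Apply (S8) to all the events $\{|\bar w^\top\xi|>2t\}$, with $x=m\log(2p')+2\log n$, and average over $\bar w$. Except with probability $n^{-2}$, every $w$ then satisfies
$$\mathbb P(|w^\top\xi|>3t)\le2\,\mathbb P_n(|w^\top\xi|>t)+C\ell^2/(nt^2).$$
Multiplying by $t^2$ and summing over the $O(\log n)$ values of $t$ proves (S9).

Since $n\ge2C_0\ell$, Hoeffding's inequality also gives $\mathbb P_nZZ^\top\succeq I/2$ for all units, except with probability $C/n$. The least squares coefficient $\hat b$ of $v^\top M$ on $Z$ then satisfies $|\hat b|^2\le2|v|_1^2$. Apply (S9) to $v^\top M-\hat b^\top Z$. Its sample second moment is $|\tilde Mv|^2/n$. With $\hat b$ held fixed, its population second moment is at least $\|v\|^2$. Hence
$$\|v\|^2\le C\{|\tilde Mv|^2/n+\ell^3|v|_1^2/n\}.$$
Finally, $\ell^3|v|_1^2/n\le3\lambda|v|^2$ for $3K$-sparse $v$. ∎

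*Part (i).* Work on the event of Lemma S3. Consider one iteration with current set $A$, vector $t$, vector $f$ and maximal score $S$. For every $v$,
$$\mathcal L(t+v)=\mathcal L(t)-2f^\top v+v^\top\Gamma v .$$
Since $(a-b)^\top\Gamma(a-b)\le4\{\hat d(a,b)+\lambda\}$, the iteration decreases $\mathcal L$ by at least $S/4$.

The vector $f$ vanishes on $A$, and $f\in\sqrt{2S}\,\mathcal F_\lambda$ by Lemma S3. Let $t^\circ$ be any $s$-sparse vector, and set $v=t^\circ-t$ and $U=A\cup\operatorname{supp}(t^\circ)$. Then $f$ has at most $s$ nonzero coordinates in $U$, and $|U|\le3K$. Theorem 1 and Lemma S3 give $(f^\top v)^2\le C\kappa(s)S\,v^\top\Gamma v$. Therefore
$$\mathcal L(t)-\mathcal L(t^\circ)=2f^\top v-v^\top\Gamma v\le C\kappa(s)S .$$
Each iteration thus multiplies the positive part of this difference by at most $1-1/\{4C\kappa(s)\}$. If $C_0\ge4C$, then after $K$ iterations the difference is at most $e^{-\ell}\mathcal L(0)\le\mathcal L(0)/n$.

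*Part (ii).* For a projection $\Pi$ of rank $k$ determined by the states and treatments, $|\Pi\varepsilon|^2\le\sigma^2(2k+3x)$ with probability at least $1-e^{-x}$ (Hsu et al., 2012). Take a union bound over units and over sets of at most $3K$ columns of $\tilde M$. Except with probability $C/n$, every $3K$-sparse $v$ satisfies
$$|\varepsilon^\top\tilde Mv|\le C\sigma\sqrt{K\ell}\,|\tilde Mv|,\qquad\text{and}\qquad|\varepsilon|^2\le C\sigma^2n .$$
In particular, $\mathcal L(0)\le2s|\theta|^2+C\sigma^2$.

Put $v=\hat\theta-\theta$. Part (i), applied with $t=\theta$, gives
$$|\tilde Mv|^2/n+\lambda|\hat\theta|^2\le2\varepsilon^\top\tilde Mv/n+\lambda|\theta|^2+\mathcal L(0)/n .$$
The noise term is at most $|\tilde Mv|^2/(2n)+C\sigma^2K\ell/n$. Using $|v|^2\le2|\hat\theta|^2+2|\theta|^2$ and $s/n\le\lambda$, we obtain $v^\top\Gamma v\le CK\ell\bar\sigma^2/n$. By Lemma S3, the same bound holds for $\|v\|_\lambda^2$. Theorem 1, with $U=\operatorname{supp}(v)$ and sparsity $3K$, now gives
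$$\sup_{f\in\mathcal F_\lambda}|f^\top(\hat\theta-\theta)|\le C\eta . \tag{S10}$$
Since $\mathcal F_0\subset\mathcal F_\lambda$, the proof is complete. ∎

### S.5 Proof of Theorem 3

Work on the event above, and put $v=\hat\theta-\theta$. Lemma S3 gives $D\le2\hat D+r$, so distinct sources have $\hat D>8r$.

Let $I$ be any set of units with pairwise $\hat D>4r$. The functions $\tau\{\hat d(\pm e_j,\cdot)\}$, $j\in I$, have disjoint supports in $\mathcal V$. For any choice of signs, $f=\sum_{j\in I}\pm f^{(j)}$ therefore satisfies
$$|f^\top(a-b)|\le2\min\{1,\hat d(a,b)/r\}\le\sqrt{8\{d(a,b)+\lambda\}/r}.$$
By (S10),
$$\sum_{j\in I}|f^{(j)\top}v|\le C\eta/\sqrt r. \tag{S11}$$

Call a source *missed* if it is not a candidate. Call a point of $\hat J$ *spurious* if no source lies within $\hat D$-distance $2r$ of it. A missed source has $f^{(j)\top}\theta=\theta_j$, and a spurious point has $f^{(j)\top}\theta=0$. In both cases $|f^{(j)\top}v|\ge\delta/2$. By (S11), there are at most $C\eta/(\delta\sqrt r)$ points of each kind.

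Match each nonspurious point of $\hat J$ to the unique source within $\hat D$-distance $2r$. This matching is one-to-one, and matched pairs have $D\le5r$.

Consider an unmatched source that is not missed. By maximality of $\hat J$, it lies within $\hat D$-distance $4r$ of some $k\in\hat J$. Since sources are more than $8r$ apart, $k$ is spurious and arises from no other source. Thus $N_{5r}$ is at most the number of missed sources plus twice the number of spurious points. Finally, $1-\mathcal J_{5r}\le N_{5r}/|J|$. ∎

### S.6 Proof of Theorem 4

*Part (i).* Index the vectors by $z\in\{0,1\}^s$. Adjacent vertices have Kullback–Leibler divergence
$$2n\delta^2d(e_{j_m},e_{k_m})/\sigma^2\le1/2,$$
and hence total variation distance at most $1/2$. By Assouad's lemma (Tsybakov, 2009), any estimator $\hat z$ has expected Hamming error at least $s/4$ at some vertex. As the Hamming error is at most $s$, it is at least $s/8$ with probability at least $1/7$.

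Given $\hat J$, decode pair $m$ as the member that lies within distance $t$ of $\hat J$, and arbitrarily if both or neither do. Each decoding error produces its own unmatched point: either the true source, or a detection near its partner. Thus $N_t$ is at least the Hamming error.

For the transport bound, assign arbitrary values $\pm\sqrt r/2$ to the $2s$ units, and the opposite values to their negatives in $\mathcal V$. This function is 1-Lipschitz for $\sqrt d$. Extend it to a 1-Lipschitz function on $\mathcal V$ and take the odd part, which defines an element of $\mathcal F_0$. It follows that $\|\theta_z-\theta_{z'}\|_W$ is at least $\delta\sqrt r$ times the Hamming distance. Taking $\hat z$ to be the vertex nearest to $\hat\theta$ proves the claim.

*Part (ii).* If $b\le\sigma$, use the same argument with $\Sigma=I$, $r=1/2$ and $\delta^2=\sigma^2/(8n)$. Here $\|\cdot\|$ is the Euclidean norm and $|\theta_z|\le b$. The nearest vertex gives $\|\hat\theta-\theta\|^2\ge s\sigma^2/(128n)$ with probability at least $1/7$.

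If $b>\sigma$, take two blocks of $s$ identical treatments, with latent correlation $\cos\{\pi/(2n)\}$ between the blocks. The blocks then disagree with probability $1/(2n)$. Let $\theta$ and $\theta'$ equal $b/\sqrt s$ on the first and second block respectively, and zero elsewhere. Then $\|\theta-\theta'\|^2=2sb^2/n$. With probability at least $1/2$ the blocks agree in every replicate, so the two laws have total variation distance at most $1/2$. Under one of them, $\|\hat\theta-\theta\|^2\ge sb^2/(2n)$ with probability at least $1/4$. ∎
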